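# The Worth of Each Extra Bit in Learning Convex Piecewise Linear Functions with Valuation Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of a maximum of $k$ affine functions of $d$ variables from equivalence and valuation queries, when a valuation query may carry $t$ more bits per coordinate than the counterexamples. We ask what each of these bits is worth. Up to a logarithmic factor, each one halves the exponent of the query complexity. With convex hypotheses of polynomial size, $(2k)^{O(\lceil d/2^t\rceil)}$ times a polynomial number of queries suffice, and $2^{\Omega(d/2^t)}/d^{O(1)}$ are necessary even for $k=O(d^2)$. Polynomial learning thus begins at $t=\log d-O(\log\log d)$. The lower bound is unconditional and also holds for convex polytopes.

Goldberg and Kwek stated that a single extra bit suffices for this problem. Our lower bound shows that it does not. Other kinds of hypotheses are unlikely to help, since any polynomial-time learner using a constant number of extra bits would learn DNF formulas in polynomial time.

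## 1 Introduction

### 1.1 Our Main Result

A *convex piecewise linear function* has the form $f=\max(f_1,\dots,f_k)$, where the *pieces* $f_i$ are affine functions on $\mathbf R^d$. We take their coefficients to be rationals with numerators and denominators of at most $\beta$ bits. Examples have $b$ bits per coordinate, so after scaling they lie in $X=\{0,\dots,2^b-1\}^d$. The learner knows $d,k,b,\beta$ and has two oracles.

- An *equivalence query* presents a hypothesis $h$. If $h=f$ on $X$, the hypothesis is accepted and learning is complete. Otherwise the learner receives some $x\in X$ with $h(x)\ne f(x)$, together with $f(x)$.
- A *valuation query* presents a point $x$ and receives $f(x)$. The oracle has *resolution* $q$ if it admits the points of $\frac1{q'}\mathbf Z^d$ for all positive integers $q'\le q$.

By $t$ *extra bits* we mean resolution $q=2^t$. All logarithms are binary unless written $\ln$.

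Goldberg and Kwek [GK00] proposed treating query precision as a resource. We ask at what rate this resource can be exchanged for queries, and prove three results.

1. The target can be learned in time $(2k)^{O(r)}\,\mathrm{poly}(d,b,\beta)$, where $r=\lceil (d+1)/2^t\rceil$, using convex hypotheses with polynomially many pieces. At $t=\lceil\log(d+1)\rceil$ the algorithm is deterministic and polynomial, and its hypotheses have at most $k$ pieces (Theorem 7).
2. Every learner whose hypotheses are convex with polynomially many pieces needs $2^{\Omega(d/2^t)}/d^{O(1)}$ queries, whatever its running time (Theorem 8).
3. With arbitrary hypotheses, a polynomial-time learner for constant $t$ would learn DNF in polynomial time. One for $t=o(\log d/(\log\log d)^2)$ would learn polynomial-size DNF on $n$ variables in time $2^{O(n^\delta)}$ for every $\delta>0$ (Theorem 13).

For convex hypotheses, the number of extra bits needed for polynomial learning therefore lies between $\log d-\log\log d-O(1)$ and $\lceil\log(d+1)\rceil$.

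### 1.2 Previous Work on Learning Convex Functions and Polytopes

#### 1.2.1 Learning Convex Piecewise Linear Functions

The closest work is [GK00]. Its Theorem 13 learns the class from $O((k(d+1))^{d+1})$ equivalence queries, with non-convex hypotheses, by considering all sets of at most $d+1$ counterexamples. Our algorithm applies this idea to blocks of $2^t$ counterexamples. Its Theorem 11 states that one extra bit gives a polynomial algorithm with hypotheses of at most $k$ pieces. We discuss that statement in Section 1.3.

We know of no published lower bound for valuation queries with extra bits. Statistical work on the same functions, such as [GPGR19], uses random examples under distributional assumptions.

#### 1.2.2 Learning Convex Polytopes

Kwek and Pitt [KP98] PAC learn polytopes in polynomial time using membership queries with polynomially many extra bits. With no extra bits, learning an intersection of three or more halfspaces on the Boolean cube by the same number of halfspaces is NP-hard [AHHP98]. Recent query-free algorithms, such as that of Patel and Vempala for polyhedra with a margin [PV26], take superpolynomial time in general.

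#### 1.2.3 Techniques That We Borrow

The use of the ellipsoid method with equivalence queries is due to Maass and Turán [MT94]. Our rule for placing counterexamples resembles the Horn clause algorithm of [AFP92], and our reweighting follows Littlestone [Lit88] and Clarkson [Cla95].

The adversary in the lower bound is of the kind used in [Ang90, HPRW96] and, for DNF hypotheses, in [HR05]. It relies on disjointness of small random sets, which is also the standard example in the study of zero submatrices of low-rank matrices (see [HMST24, Construction 2]). Our addition is to choose the instance grid so that low-precision points of a simplex have either very small or very large support. The grid comes from a linear code by Construction A [CS99]. Section 4 uses the probabilistic polynomials of [BRS91, Tar93].

### 1.3 What One Extra Bit Can Test

A piece $f_i$ is *tight* at $x$ if $f_i(x)=f(x)$. A set is *flat* if a single piece is tight at all its points. One query at the midpoint of two examples decides whether the pair is flat. The proof of [GK00, Theorem 11] uses this test to sort the counterexamples into flat sets. That step is valid when only one piece is tight at each counterexample, but not in general.

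**Observation 1** *For every $q\ge1$ there are a target and $q+1$ points such that every $q$ of them form a flat set but the whole set is not flat.*

**Proof:** Take $f=\max(-x_1,\dots,-x_{q+1})$ and the unit vectors $e_1,\dots,e_{q+1}$. The piece $-x_j$ is tight at $e_i$ exactly when $i\neq j$. □

Our lower bounds show that no other use of the oracle gets around this difficulty.

## 2 Lemmas for the Main Result

Fix the resolution $q$ and put $r=\lceil(d+1)/q\rceil$. For the upper bound we may assume $q\le2(d+1)$.

**Lemma 2** *Let $A\subseteq X$ be a nonempty set of at most $q$ points at which $f$ is known. One valuation query in $\frac1q\mathbf Z^d$ decides whether $A$ is flat.*

**Proof:** Choose positive integers $\lambda_a$ with sum $q$ and query $z=\sum_{a\in A}\lambda_a a/q$. For each $i$,
$$f_i(z)=\sum_a\frac{\lambda_a}{q}f_i(a)\le\sum_a\frac{\lambda_a}{q}f(a),$$
with equality exactly when $f_i$ is tight on $A$. So $A$ is flat if and only if $f(z)$ equals the right-hand side. □

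A set $B\subseteq X$ *spans* $x$ if $(x,f(x))$ lies in the affine hull of $\{(a,f(a)):a\in B\}$. The empty set spans nothing.

We use the following form of the ellipsoid method [GLS88, Theorem 6.4.1]. Suppose a polyhedron in $\mathbf R^{d+1}$ is defined by inequalities of encoding length at most $L$, and an oracle returns a violated one for any point outside it. Then one can find a point of the polyhedron, or conclude that it is empty, in $\mathrm{poly}(d,L)$ steps. The polyhedron need not be bounded or full-dimensional.

**Lemma 3** *Let $\mathcal B$ be a nonempty family of subsets of $X$ on which $f$ is known. There is a deterministic polynomial-time procedure* Fit$(\mathcal B)$*, using convex hypotheses with at most $|\mathcal B|$ pieces, that ends in one of three ways:*

*(a) a hypothesis is accepted;*

*(b) it names a member of $\mathcal B$ that is not flat;*

*(c) it returns a point of $X$, with its value, that no member of $\mathcal B$ spans.*

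**Proof:** For $B\in\mathcal B$, let $K_B$ be the set of affine functions $\ell$ with $\ell\le f$ on $X$ and $\ell=f$ on $B$. This is a polyhedron whose inequalities have length $\mathrm{poly}(d,b,\beta)$. It is nonempty if $B$ is flat.

Run one copy of the ellipsoid method for each $K_B$. Let $\ell_B$ be the point that this copy is asking about, or its output if it has found one. If a copy reports emptiness, we have (b). If $\ell_B$ differs from $f$ somewhere on $B$, we supply the violated inequality ourselves.

When every $\ell_B$ agrees with $f$ on $B$, we present $h=\max_B\ell_B$. Suppose a counterexample $x$ is returned. If $h(x)>f(x)$, then some $\ell_B$ violates $\ell(x)\le f(x)$, and that copy advances. This happens only polynomially often for each copy. If $h(x)<f(x)$, we have (c), because $\ell_B$ agrees with $f$ at every point spanned by $B$. □

The learner stores points in *blocks*, which are flat sets of at most $q$ points. A block is *open* if it has fewer than $q$ points. The operation Insert$(x)$ uses Lemma 2 to look for an open block $B$ such that $B\cup\{x\}$ is flat. It adds $x$ to the first such block, or starts a new block $\{x\}$ if there is none.

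For the analysis, let $U_i$ be the union of those blocks on which $f_i$ is tight throughout. A point is *fresh* if none of $U_1,\dots,U_k$ spans it.

**Lemma 4** *Suppose every point was fresh when it was inserted. Then each $U_i$ has at most $d+1$ points and consists of at most $r$ blocks. Hence there are at most $k(d+1)$ points and at most $kr$ blocks.*

**Proof:** Blocks only grow, so a block that belongs to $U_i$ now has belonged to $U_i$ since it was started. Thus no point of the present $U_i$ is spanned by those inserted before it. The points $(x,f(x))$ for $x\in U_i$ are therefore affinely independent. They lie in the $d$-dimensional graph of $f_i$, so $|U_i|\le d+1$.

Suppose two blocks of $U_i$ are open. When the first point of the younger one arrived, the older one was open and could have taken it. No new block would then have been started. So all but at most one of the blocks of $U_i$ have $q$ points, and there are at most $r$ of them. Finally, every block belongs to some $U_i$. □

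A *bag* is a union of between $1$ and $r$ blocks. With at most $kr$ blocks, the number of bags is
$$R\le\sum_{j\le r}\binom{kr}{j}\le(ek)^r .$$
Under the hypothesis of Lemma 4, every nonempty $U_i$ is a flat bag. Running Fit on all bags therefore leads to a fresh point, but it may use $R$ pieces. The next lemma keeps the hypotheses small.

**Lemma 5** *Suppose there are between $1$ and $kr$ blocks. There is a randomized procedure that calls* Fit *only on families of $O(k^2d^2b)$ bags, runs in expected time $(2k)^{O(r)}\mathrm{poly}(d,b,\beta)$, and either completes the learning or returns a point. If all earlier insertions were fresh, the probability that it returns a point that is not fresh is at most $1/(2k(d+1))$.*

**Proof:** Put
$$\rho=\frac1{6k^2(d+1)},\qquad s_0=\left\lceil\frac{db+1}{\rho}\right\rceil,\qquad T=\left\lceil\frac{\log(2R)}{\rho}\right\rceil .$$
Give each bag weight $1$. Call $x\in X$ *light* if the bags spanning it carry at most a fraction $\rho$ of the current total weight.

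Repeatedly draw $s_0$ bags independently in proportion to weight and run Fit on them. In case (a), stop. In case (b), delete the named bag. In case (c), if the returned point is light, record it and double the weight of every bag that spans it. Once $T$ points have been recorded, return one of them uniformly at random. Single blocks are flat, so the supply of bags never runs out.

The probability that a draw leaves some non-light point unspanned is at most $2^{db}e^{-\rho s_0}\le1/2$. So each draw stops the procedure, deletes a bag or records a point with probability at least $1/2$. The expected number of draws is $O(R+T)$.

The final total weight is at most $R(1+\rho)^T\le2^{3\rho T}$. A flat bag is never deleted, so it spans at most $3\rho T$ of the recorded points. If all earlier insertions were fresh, this applies to each nonempty $U_i$. The fraction of recorded points that are not fresh is then at most $3k\rho=1/(2k(d+1))$. □

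The lower bound needs a code that has large distance but also has many codewords with small nonnegative entries.

**Lemma 6** *Let $d$ be a sufficiently large multiple of $8$, and let $p$ be a prime with $d^{12}\le p\le2d^{12}$. There is a $(d/4)\times d$ matrix $H=[\,\mathrm{Id}\mid G\,]$ over $\mathbf F_p$ with the following properties.*

*(1) Every nonzero vector in the kernel of $H$ has more than $d/8$ nonzero entries.*

*(2) For every $I\subseteq\{1,\dots,d\}$ of size $d/2$ and every $i\in I$, there is a nonnegative integer vector $v$, supported in $I$, such that*
$$Hv\equiv0\pmod p,\qquad\sum_jv_j=p,\qquad(1-d^{-2})p\le v_i<p .$$

**Proof:** This is a second moment argument, given in Appendix A. □

## 3 Learning with $t$ Extra Bits

Figure 1 assembles the lemmas.

```
LearnByBlocks
1.  query f(0) and Insert(0)
2.  repeat
3.      B ← the family of all bags
4.      run Fit(B); whenever it names a bag that is not flat,
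            delete that bag from B and run it again
5.      if a hypothesis was accepted then stop
6.      else Insert the point that Fit returned
```
*Figure 1: Learning a convex piecewise linear function at resolution $q$.*

The origin is fresh. If all insertions so far were fresh, then each nonempty $U_i$ is a flat bag and survives Line 4, so the point in Line 6 is fresh as well. By Lemma 4 the algorithm stops within $k(d+1)$ rounds. Each round calls Fit at most $R$ times. When $q\ge d+1$ we have $r=1$, and the bags are just the blocks, of which there are at most $k$.

For smaller $q$, replace Line 4 by the procedure of Lemma 5. Start again from Line 1, with no blocks, if the number of blocks exceeds $kr$ or if $k(d+1)$ rounds pass without acceptance. By Lemma 4, a restart requires the insertion of a point that is not fresh. By Lemma 5, the first such insertion occurs in any given round with probability at most $1/(2k(d+1))$. Each attempt therefore succeeds with probability at least $1/2$. We have proved the following.

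**Theorem 7** *Let $r=\lceil(d+1)/q\rceil$. At resolution $q$, convex functions with $k$ pieces can be learned in expected time*
$$(2k)^{O(r)}\,\mathrm{poly}(d,b,\beta)$$
*using convex hypotheses with $O(k^2d^2b)$ pieces. With $\lceil\log(d+1)\rceil$ extra bits, they can be learned in deterministic polynomial time using convex hypotheses with at most $k$ pieces.* □

We next show that the exponential dependence on $d/q$ cannot be avoided.

**Theorem 8** *Let $d$ be a sufficiently large multiple of $8$, let $b=\lceil14\log d\rceil$, and let $s\ge d$. Consider a randomized learner at resolution $q$ whose hypotheses are convex with at most $s$ pieces. Suppose that, with probability at least $1/2$, it learns within $N$ queries any target with $d^2+d+2$ pieces and integer coefficients of absolute value at most $d^{15}$. Then*
$$N\ \ge\ \frac1{3d^2}\cdot2^{\frac{d\log d}{32\,q\log s}} .$$

**Proof:** Put $w=\lceil\log s\rceil\le2\log s$. If $qw>d/8$, the exponent is less than $\frac12\log d$ and the bound is trivial. So assume $qw\le d/8$.

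*The simplex.* Take $p$ and $H$ from Lemma 6, and regard the entries of $G$ as integers in $[0,p)$. Define new coordinates $y=y(x)$ by
$$y_j=x_j\quad(j>d/4),\qquad y_i=px_i-\sum_{j>d/4}G_{ij}x_j\quad(i\le d/4).$$
This invertible linear map takes $\mathbf Z^d$ onto $\Lambda=\{y\in\mathbf Z^d:Hy\equiv0\pmod p\}$. Let
$$\Delta=\Big\{x:\ y\ge0,\ \sum_jy_j=pw\Big\}.$$
Every $x\in\Delta$ has coordinates in $[0,pw]$, so all integer points of $\Delta$ belong to $X$. By the *support* of $x$ we mean the support of $y(x)$.

Let $x\in\Delta$ have denominator $q'\le q$. Then $q'y$ is a nonnegative vector of $\Lambda$ with sum $q'pw$. If it is zero modulo $p$, it has at most $qw$ nonzero entries, and we call $x$ *thin*. Otherwise it has more than $d/8$ nonzero entries by Lemma 6(1), and we call $x$ *thick*. No admissible query in $\Delta$ has a support of intermediate size.

*The targets.* Put
$$u=\left\lfloor\frac{d\ln d}{2qw}\right\rfloor,\qquad M=q(u+1),\qquad\varphi(x)=\max\Big(-y_1,\dots,-y_d,\ \Big|\sum_jy_j-pw\Big|\Big).$$
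Thus $\varphi$ vanishes on $\Delta$ and is positive elsewhere. Choose lists $S_1,\dots,S_{d^2}$, each of $u$ indices, with all indices independent and uniform in $\{1,\dots,d\}$. The target is
$$f(x)=\max\Big(M\varphi(x)-1,\ \max_j\Big(-q\sum_{i\in S_j}y_i\Big)\Big).$$
It has $d^2+d+2$ pieces. Since $w\ge\log d$ and $q\le d/8$, we have $M\le d$, and the coefficients are integers of absolute value at most $d^{15}$.

The adversary answers according to a function $g$ that does not depend on the lists. It sets $g(x)=0$ at thin points and $g(x)=M\varphi(x)-1$ at all other admissible points. In particular, $g=-1$ at thick points.

**Claim 9** *At each admissible point $x$, $\ \Pr[f(x)\ne g(x)]\le\varepsilon:=d^2e^{-u/8}$.*

**Proof:** If $x\notin\Delta$, then $\varphi(x)\ge1/q$. Hence
$$M\varphi(x)-1\ \ge\ qu\,\varphi(x)\ \ge\ -q\sum_{i\in S_j}y_i$$
for every $j$, and $f(x)=g(x)$.

If $x\in\Delta$, each nonzero $y_i$ is at least $1/q$. So $f(x)=0$ if some list avoids the support of $x$, and $f(x)=-1$ otherwise.

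For thick $x$, some list avoids the support with probability at most $d^2(7/8)^u\le\varepsilon$. For thin $x$, each list avoids it with probability at least
$$(1-qw/d)^u\ge e^{-2uqw/d}\ge1/d .$$
So all lists meet the support with probability at most $e^{-d}$. This is at most $\varepsilon$ because $u\le d$. □

**Claim 10** *No intersection of at most $2^w$ closed halfspaces contains every thick integer point and excludes every thin integer point.*

**Proof:** Use the coordinates $y/(pw)$, in which $\Delta$ is the standard simplex. Each sequence of indices $i_1,\dots,i_w$ gives a thin integer point $(e_{i_1}+\dots+e_{i_w})/w$, which we call a *test point*.

Consider a halfspace containing all thick integer points. Let $J$ be the union of the supports of the test points it excludes. We show that $|J|<d/2$.

Suppose otherwise. For each $j\in J$ choose an excluded test point whose support contains $j$, and let $z$ be the average of these points. Then $z$ is excluded, is supported in $J$, and satisfies $z_j\ge1/(wd)\ge d^{-2}$ for all $j\in J$.

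On the simplex, write the halfspace as $\langle c,\cdot\rangle\ge\theta$. By adding a constant to $\theta$ and to all entries of $c$, we may assume that $\min_{j\in J}c_j=0$. Let this minimum be attained at $i$, and let $C=\max_{j\in J}c_j$.

Apply Lemma 6(2) to a set $I$ with $i\in I\subseteq J$. The resulting point $v/p$ is an integer point of $\Delta$, since $wv\in\Lambda$. It is thick, since $v$ is a nonzero kernel vector modulo $p$ and so has more than $d/8$ nonzero entries. Its coordinates other than the $i$th sum to at most $d^{-2}$. Therefore
$$\theta\le\langle c,v/p\rangle\le Cd^{-2}\le\langle c,z\rangle<\theta,$$
a contradiction.

Each halfspace thus excludes less than a fraction $2^{-w}$ of the $d^w$ sequences. So $2^w$ halfspaces cannot exclude them all. □

*The adversary.* If $h$ has at most $s\le2^w$ pieces, apply Claim 10 to $\{h\le-1/2\}$. This gives a point $x_h\in X$ with $h(x_h)\ne g(x_h)$. For each target, let the equivalence oracle return $x_h$ whenever it is a counterexample.

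Fix the learner's random bits. Run it for $N$ queries, answering each valuation query by $g$ and each hypothesis $h$ by $(x_h,g(x_h))$. This run involves at most $N$ points, chosen independently of $f$. By Claim 9, $f$ agrees with $g$ at all of them with probability at least $1-N\varepsilon$. In that event it is the true run on $f$, and no hypothesis has been accepted.

Averaging over the random bits, some target is learned with probability at most $N\varepsilon$. Hence $N\ge e^{u/8}/(2d^2)$. Since $u\ge d\ln d/(4q\log s)-1$ and $2e^{1/8}<3$, the theorem follows. □

Theorems 7 and 8 together give the exchange rate.

**Corollary 11** *Fix $c\ge7$ and allow convex hypotheses with $d^c$ pieces. For the targets of Theorem 8, the optimal number $N$ of queries with $t$ extra bits satisfies*
$$\Omega(d/2^t)-O(\log d)\ \le\ \log N\ \le\ O\big(\lceil d/2^t\rceil\log d\big).$$
*In particular, polynomially many queries require $t\ge\log d-\log\log d-O(1)$.* □

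Theorem 11 of [GK00] is stated over $\mathbf R^d$. There, too, the oracle may return counterexamples from $X$ for as long as any exist, and the midpoint queries then have resolution $2$. Theorem 8 shows that any such learner with $k$-piece hypotheses needs $2^{\Omega(d)}$ queries.

**Corollary 12** *The bound of Theorem 8 also holds for learning polytopes with at most $d^2+d+2$ facets from equivalence queries and membership queries of resolution $q$, when hypotheses are intersections of at most $s$ closed halfspaces.*

**Proof:** Use the targets $\{f\le-1/2\}$ and answer according to whether $g\le-1/2$. Claim 10 supplies the counterexamples, and Claim 9 bounds the probability that an answer is wrong. □

## 4 Learning with Arbitrary Hypotheses

With arbitrary hypotheses and unlimited time, the halving algorithm needs only $O(kd\beta)$ equivalence queries. Any obstacle in this setting must therefore be computational. Goldberg and Kwek observed that with no extra bits the problem is as hard as learning DNF [GK00, Observation 1]. We show that this hardness survives extra precision.

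**Theorem 13** *Suppose convex piecewise linear functions on $X=\{0,1\}^d$ can be learned in time $\mathrm{poly}(d,k,\beta)$ with $t(d)$ extra bits, using any hypotheses that can be evaluated in polynomial time. Then DNF formulas on $n$ variables can be learned from membership and improper equivalence queries*

*(a) in time polynomial in $n$ and the number of terms, if $t(d)=O(1)$;*

*(b) in time $2^{O(n^\delta)}$ for every $\delta>0$, if $t(d)=o(\log d/(\log\log d)^2)$ and the number of terms is polynomial.*

The idea is to make any $q$ positive examples flat, as in Observation 1. We then arrange that no query reveals more than the labels of $q$ examples.

Say that a family of integer polynomials *$q$-describes* a Boolean function $F$ if three conditions hold:

- every member is nonnegative on $\{0,1\}^n$;
- no member vanishes at a point where $F=0$;
- any $q$ points where $F=1$, not necessarily distinct, are common zeros of some member.

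**Lemma 14** *Let $n\ge2$. A DNF with $m$ terms is $q$-described by $m^q$ polynomials of degree at most $D=q$. A CNF with $m$ clauses is $q$-described by $nq+1$ polynomials of degree at most $D=O(\log n\log(2mq))$. In both cases the polynomials can be taken multilinear, and the absolute values of the coefficients of each sum to at most $m(2n+1)^D$.*

**Proof:** We may assume that no term or clause repeats a variable. For a DNF, let $\sigma_j$ be the number of false literals in the $j$th term, and take all products $\sigma_{j_1}\cdots\sigma_{j_q}$.

For a clause of a CNF and for $j=0,\dots,\lceil\log n\rceil$, select each literal independently with probability $2^{-j}$. Form the factor "$1$ minus the sum of the selected literals". Repeat this $\lceil6\ln(2mq)\rceil$ times and multiply all the factors.

The product is $1$ when the clause is false. If the clause has $\nu\ge1$ true literals, take $j$ with $2^{j-1}<\nu\le2^j$. Each factor with this $j$ vanishes with probability
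$$\nu2^{-j}(1-2^{-j})^{\nu-1}\ge\frac1{2e}>\frac16 .$$
So the product is nonzero with probability at most $1/(2mq)$.

Let $\pi$ be the sum over all clauses of the squared products. It is nonnegative, and it is positive wherever $F=0$. It vanishes on any given $q$ satisfying assignments with probability at least $1/2$. There are at most $2^{nq}$ such tuples, so some choice of $nq+1$ copies of $\pi$ serves them all.

In both constructions, each linear factor has coefficients of total absolute value at most $2n+1$. Making the products multilinear does not increase their totals. □

**Lemma 15** *Given $n\ge2$, $q$ and $D\ge1$, one can construct the following in time $(n^Dq)^{O(1)}$, in some dimension $d_0=(n^Dq)^{O(1)}$:*

- *an encoding $E:\{0,1\}^n\to\{0,1\}^{d_0}$;*
- *a polytope $Z\subseteq[0,1]^{d_0}$ containing every $E(a)$, defined by equations and inequalities with coefficients in $\{0,\pm1\}$;*
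- *for each set $S$ of at most $D$ variables, a linear form $L_S$ with coefficients in $\{0,1\}$ such that $L_S(E(a))=\prod_{i\in S}a_i$.*

*Moreover, from any $z\in Z$ with denominator $q'\le q$ one can compute, within the same time bound, strings $a^1,\dots,a^{q'}$ such that*
$$L_S(z)=\frac1{q'}\sum_{l=1}^{q'}\prod_{i\in S}a^l_i\qquad\text{for all such }S.$$

**Proof:** Fix a prime $p$ with $n^2q^2<p\le2n^2q^2$. We use layered automata that read $a_1,\dots,a_n$ in order. For each $S$, the automaton $A_S$ stores the product of the bits of $S$ read so far. For each $\alpha\in\mathbf F_p$, the automaton $A_\alpha$ stores $\sum_{j\le i}a_j\alpha^j$ after $i$ steps.

For each pair of distinct automata, form the layered graph of their product, with edges labelled by input bits. There is one coordinate for each edge of each graph, and $E(a)$ marks the paths followed by $a$.

The polytope $Z$ requires that all coordinates lie in $[0,1]$ and that each graph carry a unit flow from its start to its last layer. It also requires that all graphs involving an automaton $A$ project to the same flow on the edges of $A$. The form $L_S$ is the flow reaching the final state $1$ of $A_S$.

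Let $z\in Z$ have denominator $q'\le q$. In the graph of a pair $A,A'$, the integral flow $q'z$ splits into $q'$ paths. These give a multiset $\mathcal M(A,A')$ of $q'$ strings.

Call $A$ *a tree to level $i$* if each of its states in levels $1,\dots,i$ has at most one incoming edge with positive flow. We show by induction that such an automaton exists for every $i\le n$. The case $i=0$ is trivial.

Suppose $A$ is a tree to level $i<n$. Each edge with positive flow into level $i+1$ is then reached by only one path with positive flow. So the flow on $A$ determines the multiset of prefixes of length $i+1$, and this multiset is the same in all $\mathcal M(A,A')$.

These strings give at most $nq^2$ pairs of distinct prefixes of equal length. Such a pair reaches the same state of $A_\alpha$ only if $\alpha$ is a root of a nonzero polynomial of degree at most $n$. Since $p>n^2q^2$, some $\alpha$ separates all the pairs. The flow on $A_\alpha$ is induced by one of the multisets $\mathcal M(A,A')$, so $A_\alpha$ is a tree to level $i+1$.

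Finally, find by inspection an automaton $A$ that is a tree to level $n$. All the multisets $\mathcal M(A,A')$ coincide. This common multiset induces the flow on every $A_S$, as required. □

**Proof of Theorem 13:** In case (a), let $F$ be the unknown DNF. In case (b), let $F$ be its complement, which is a CNF. Let $q$ bound the resolution used by the learner, and take polynomials $\pi_j$ from Lemma 14. The reduction does not need to know them.

Replace each monomial of $\pi_j$ by the corresponding $L_S$, obtaining a linear form $\ell_j$. The absolute values of its coefficients sum to at most $W=d_0m(2n+1)^D$. Let $\psi(z)\ge0$ be the largest violation by $z$ of a constraint of $Z$, which is a maximum of affine functions. Set $K=q((q+1)W+1)$ and
$$f(z)=\max\big(K\psi(z)-1,\ \max_j(-q\,\ell_j(z))\big).$$

We show how to answer a valuation query $z$ with denominator $q'\le q$. If $z\notin Z$, then $\psi(z)\ge1/q$, and every coordinate has absolute value at most $1+\psi(z)$. Hence
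$$-q\,\ell_j(z)\le qW(1+\psi(z))\le qW(q+1)\psi(z)\le K\psi(z)-1 .$$
So $f(z)=K\psi(z)-1$, which does not depend on $F$.

If $z\in Z$, compute $a^1,\dots,a^{q'}$ by Lemma 15. Then
$$-q\,\ell_j(z)=-\frac q{q'}\sum_l\pi_j(a^l),$$
which is either $0$ or at most $-1$. Therefore $f(z)=0$ if every $a^l$ satisfies $F$, and $f(z)=-1$ otherwise. At most $q$ membership queries to $F$ decide which.

In the same way, $f(E(a))=F(a)-1$. When the learner presents $h$, we present the Boolean hypothesis "$h(E(a))=0$". A counterexample $a$ to this hypothesis gives the counterexample $E(a)$ to $h$, with known value. So the learner for $f$ yields a learner for $F$.

In case (a), $q$ and $D$ are constant. The dimension, the number of pieces and the bit complexity of $f$ are then polynomial in $n$ and $m$.

In case (b), put $d=2^{\lceil n^\delta\rceil}$ and $q=2^{t(d)}$. Then $t(d)=o(n^\delta/\log^2n)$, so
$$\log d_0=O\big((t(d)+\log n)\log^2n\big)=o(n^\delta).$$
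For large $n$ we can pad the encoding with unused coordinates to dimension $d$. The whole simulation then takes time $\mathrm{poly}(d)=2^{O(n^\delta)}$. □

Conclusion (a) is false under standard cryptographic assumptions. Equivalence queries can be simulated by random examples [Ang88]. If secure signature schemes exist, membership queries do not help in predicting DNF in polynomial time [AK95]. DNF is not PAC learnable in polynomial time if local pseudorandom generators of every polynomial stretch exist [DV21], or if learning with errors in dimension $n$ has no $2^{O(n^{\gamma})}$-time distinguisher for some $\gamma\in(1/2,1)$ [Var26]. Conclusion (b) would go far below the $2^{\tilde O(n^{1/3})}$ bound of Klivans and Servedio [KS04].

Part (a) also covers the version of [GK00, Theorem 11] in which each coordinate has its own denominator. For Boolean examples, that version uses denominators of constant size, and these have a constant common multiple.

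Two gaps remain. The exponents in Corollary 11 differ by a factor of $\log d$, which leaves the threshold for convex hypotheses uncertain by about $\log\log d$ bits. For arbitrary hypotheses, Theorem 13(b) falls short of $\log d$ bits by a factor of $(\log\log d)^2$. We do not know whether such hypotheses permit polynomial-time learning with, say, $\frac12\log d$ extra bits.

## Appendix A: A Code with Small Nonnegative Codewords

We prove Lemma 6. Choose a $(d/4)\times d$ matrix $H$ over $\mathbf F_p$ uniformly at random. A fixed nonzero vector lies in its kernel with probability $p^{-d/4}$. For two linearly independent vectors, these events are independent.

At most $2^dp^{d/8}$ vectors have at most $d/8$ nonzero entries. So property (1) fails with probability at most $2^dp^{-d/8}$.

For property (2), fix $I$ and $i$, and choose a second index $i'\in I$. Call an integer vector $v$ supported in $I$ a *candidate* if

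- $v_{i'}=1$;
- $0\le v_j\le p/d^3$ for all $j\in I\setminus\{i,i'\}$;
- $v_i=p-\sum_{j\ne i}v_j$.

For a candidate,
$$1\le\sum_{j\ne i}v_j\le1+\frac{p}{2d^2}\le\frac p{d^2}.$$
So any candidate in the kernel meets the requirements. Since $d^3\le p^{1/4}$, the number of candidates is at least
$$(p/d^3)^{d/2-2}\ge p^{3d/8-3/2}.$$

All entries of a candidate lie in $[0,p)$, and its $i'$th entry is $1$. Any two distinct candidates are therefore linearly independent over $\mathbf F_p$. The number of candidates in the kernel is thus a sum of pairwise independent indicators, with mean at least $p^{d/8-3/2}$. By Chebyshev's inequality, it is zero with probability at most $p^{3/2-d/8}$. There are at most $d2^d$ choices of $I$ and $i$, so property (2) fails with probability at most $d2^dp^{3/2-d/8}$.

The first $d/4$ columns of $H$ are linearly dependent with probability at most $d/p$. All three failure probabilities tend to zero as $d$ grows, so some $H$ avoids all three events. Row operations bring it to the form $[\,\mathrm{Id}\mid G\,]$ without changing its kernel. □
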